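# On the minimal dimension of regular quadratic penalty embeddings.

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quadratic penalty embedding studied by Gómez Bofill adds $m+s$ variables to a problem with $m$ equality and $s$ inequality constraints. For problems in more than $m$ variables we prove that this number is minimal in the following class: $C^3$ embeddings, built semialgebraically from the values of the data, which generically lift the penalty path to a curve of local minimizers that is regular in the sense of Jongen, Jonker and Twilt and nondegenerate at $t=1$. If the endpoint is left out, the minimum is $s$. If, in addition, the lift may consist of arbitrary generalized critical points, still parametrized by $t$, the minimum is $\lceil s/2\rceil$.

## 1 Introduction.

The quadratic penalty function has two defects as an object for pathfollowing. Its Hessian becomes ill-conditioned in the limit, and it jumps whenever an inequality starts or ceases to be penalized. Poore and Al-Hassan [14] removed the ill-conditioning by enlarging the system of equations. Gollmer et al. [7] rewrote the method as a smooth one-parametric optimization problem with one new variable for each constraint.

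The theory of Jongen, Jonker and Twilt ([12], [9]) can be applied to such an embedding if its generalized critical points belong to five types. The main theorem of Gómez Bofill [8] asserts this for an open and dense set of data. Genericity results for multiplier embeddings were obtained later ([3], [4]).

The price is the dimension, which already prevented some of the computations in [8]. Without regularity this price need not be paid. For instance, parametric linear programs with few variables represent all continuous piecewise affine maps ([10]), and a degenerate description of the penalty function needs only one new variable (Section 4.4). We ask how many variables regularity requires. The question resembles the one about extended formulations of polyhedra ([15]), but we know of no earlier lower bound for regular embeddings.

Let $F=(f,h,g)\in C^3(\mathbb R^n,\mathbb R^{1+m+s})$ be the data of

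$$P\qquad \min\{f(x)\mid h_i(x)=0,\ i=1,\dots,m,\quad g_j(x)\ge0,\ j=1,\dots,s\}.$$

The embedding of [8] is

$$
\begin{array}{ll}
\min & tf(x)+(1-t)\|x-x^0\|^2+\|v-v^0\|^2+\|w-w^0\|^2\\
\text{s.t.} & th(x)+(1-t)(v-v^0)=0,\\
& tg(x)+(1-t)(w-w^1)\ge0,\\
& \|x-x^1\|^2+\|v-v^0\|^2+\|w-w^1\|^2\le p .
\end{array}\tag{1}
$$

Its constants are fixed throughout. They satisfy $\delta_j:=w_j^0-w_j^1>0$, and the starting point $(x^0,v^0,w^0)$ lies in the interior of the ball. For $t<1$ put $\rho=t/(1-t)$ and $\eta_j=\rho g_j(x)+\delta_j$. As long as the ball constraint is inactive, minimization over $(v,w)$ gives the penalty function

$$\pi(x,t)=tf(x)+(1-t)\|x-x^0\|^2+\rho^2\|h(x)\|^2+\sum_{j=1}^s\min\{\eta_j,0\}^2. \tag{2}$$

Generically the $\eta_j$ change sign one at a time, and the variables $v$ are needed only at $t=1$. One might therefore hope to use a few variables repeatedly. We show that this is impossible, for $n>m$ and for curves of minimizers in the class of embeddings defined in Section 2. With negative multipliers, which the last example of [8] also uses, one variable can serve two inequalities for $t<1$, and this is optimal.

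The obstruction is a signature. The way we keep track of it is modelled on Hörmander's treatment of the Maslov index [11]. We also use classical sensitivity and inertia formulas ([6], [13]) and a category argument going back to Blumberg [1].

A feasible point is a generalized critical (g.c.) point if the gradients of the objective and of the active constraints are linearly dependent. We need the following facts about a one-parametric $C^3$ problem in $d$ variables ([12], [9]).

- At a point of Type 1 (a nondegenerate point) the linear independence constraint qualification (LICQ) holds, the active inequalities have nonzero multipliers, and the Hessian of the Lagrangian is nonsingular on the tangent space. For fixed $t$ such a point is locally the only g.c. point. It depends continuously on $t$ and the data.
- At a point of Type 2 the LICQ holds and exactly one active inequality has multiplier zero. The Hessian is nonsingular on the tangent spaces formed with and without this constraint. This gives an *active* and a *relaxed* branch of critical points, and the constraint has a simple zero along the relaxed branch. The nearby g.c. points form the active branch and the feasible half of the relaxed one, and they are of Type 1. This picture is stable under small perturbations.
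- Points of Types 3 and 4 are turning points: the nearby g.c. points lie on one side with respect to $t$.
- Near a point of Type 5, all other g.c. points are of Type 1 and have $d$ active constraints.

For semialgebraic sets, their dimension and the semialgebraic Sard theorem we refer to [2].

Section 2 states the results and reduces the lower bounds to three claims, which are proved in Section 3. Section 4 contains the test problems and the embeddings that attain the bounds.

We write $D$ for derivatives, taken as row vectors, and $\nabla$ for gradients. The signature $\operatorname{sig}A$ of a symmetric matrix is the number of its positive eigenvalues minus the number of its negative ones. A set is meagre if it is a countable union of nowhere dense sets.

## 2 Minimality result.

Let $\mathcal D$ be either $C^3(\mathbb R^n,\mathbb R^{1+m+s})$ with the strong topology, or the finite-dimensional space of data with quadratic $f$ and affine $h,g$. Both are Baire spaces, and everything below holds for either choice. In the first case, affine perturbations are understood to be cut off outside a large compact set.

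**Definition 1**

*The data $F$ have a regular penalty path $x(t)=x_F(t)$ if there is a continuous curve $(x(t),v(t),w(t))$, $0\le t\le1$, of local minimizers of (1) such that:*

1. *it issues from the starting point and stays in the interior of the ball;*
2. *its points are of Type 1, except for finitely many points of Type 2 with $0<t<1$;*
3. *at each point of Type 2, the constraint with zero multiplier has $Dg_j(x(t))\neq0$.*

*The set of these data is denoted by $\mathcal R$.*

By the local uniqueness and stability of Types 1 and 2, the curve is unique, $\mathcal R$ is open, and the curve depends continuously on $F$, uniformly in $t$.

A *piece* of $\pi$ is a function obtained by replacing each term $\min\{\eta_j,0\}^2$ by $\eta_j^2$ or by $0$. Eliminating $(v,w)$ from (1) for a fixed active set yields a piece. For $t<1$, the conditions on minimality, types and gradients in Definition 1 therefore read as follows.

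- **(P1)** $x(t)$ is a critical point of $\pi(\cdot,t)$, and the pieces meeting there have positive definite Hessians.
- **(P2)** At most one $\eta_j$ vanishes at $(x(t),t)$. If one does, then $Dg_j\ne0$, and $\eta_j$ has a simple zero along the critical curve of the piece without the $j$-th term.

A value $t$ at which some $\eta_j$ vanishes is called a *crossing*. We denote by $N(t)$ the number of indices with $\eta_j<0$, and by $V(t)$ the objective value of (1) along the curve. Thus $V(t)=\pi(x(t),t)$ for $t<1$.

**Definition 2**

*An embedding with $k$ additional variables is a finite family $\Psi=(\varphi_0,\varphi_1,\dots)$ of $C^3$ functions of $(y,\xi,t)\in\mathbb R^{n+1+m+s}\times\mathbb R^k\times\mathbb R$, where each index $i\geq1$ is marked as an equality or an inequality. It assigns to $F$ the problem*

$$\Psi(F)\qquad \min_{x,\xi}\{\varphi_0(x,F(x),\xi,t)\mid \varphi_i(x,F(x),\xi,t)=0 \ \text{ resp. }\ge0\}.$$

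*It is semialgebraic if all $\varphi_i$ are, for instance if they are polynomials.*

The number of constraints is not restricted. The embedding (1) is polynomial, with $k=m+s$.

**Definition 3**

*Let $T=[0,1]$ or $T=[0,1)$. A lift of $x_F$ on $T$ is a continuous map $\xi:T\to\mathbb R^k$ such that each $(x_F(t),\xi(t),t)$ is a g.c. point of $\Psi(F)$ of one of the five types, and of Type 1 if $t=1$. The lift is minimizing if these points are local minimizers. We say that $\Psi$ generically has lifts of a given kind if the data in $\mathcal R$ without such a lift form a meagre set.*

Nothing is required of the other g.c. points, of the objective values, or of the dependence of the lift on $F$.

**Theorem 1**

*Let $n>m$. The least number $k$ of additional variables of a semialgebraic embedding that generically has*

- *(a) minimizing lifts on $[0,1]$ is $m+s$;*
- *(b) minimizing lifts on $[0,1)$ is $s$;*
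- *(c) lifts on $[0,1)$ is $\lceil s/2\rceil$;*
- *(d) lifts on $[0,1]$ is at least $\max\{\lceil (m+s)/2\rceil,\ \min\{m+s,n-1\}\}$, and equals $m+s$ if $n>m+s$.*

The proof uses special constraints. If the objective values are preserved as well, there is a bound for every polyhedron. It holds even for embeddings that are designed for that polyhedron and are not semialgebraic.

**Theorem 2**

*Let $m=0$, and fix affine functions $g_1,\dots,g_s$ whose zero sets are distinct hyperplanes. For affine $f$ and $t<1$ let $x_F(t)$ be the unique minimizer of $\pi(\cdot,t)$, no ball being imposed. Let $\Psi$ be any embedding such that, for all affine $f$ outside a meagre set, $x_F$ has a minimizing lift on $[0,1)$ along which $\varphi_0=\pi$. Then $k\ge s/2$. The bound is attained for boxes.*

For example, the $\ell_1$-ball with its $2^n$ facet inequalities requires $2^{n-1}$ additional variables in this setting, although it is the projection of a polyhedron with $2n+1$ inequalities.

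The following test problems are constructed in Section 4.1.

**Proposition 1**

*Let $n>m$.*

1. *Let $\beta\in\mathbb R$ and let $O$ be a neighbourhood of $(1,\beta)$. There are $t_1\in(0,1)$ and a nonempty open set $\mathcal U\subset\mathcal R$ on which $N(t_1)=s$, no inequality of $P$ is active at $x(1)$, and $(t,V(t))\in O$ for $t_1\le t\le1$.*
2. *There is a nonempty open set $\mathcal U\subset\mathcal R$ on which exactly $\min\{s,n-1-m\}$ inequalities are active at $x(1)$.*
3. *In the setting of Theorem 2 there is a nonempty open set $\mathcal U$ of affine objectives on which (P1) and (P2) hold for $t<1$, and $N(1/2)\ge s/2$.*

Let $\mathcal U$ be one of these sets. Suppose that a lift $\xi_F$ has been chosen for each $F$ in a nonmeagre set $\mathcal G\subset\mathcal U$.

**Lemma 1**

*Some $F\in\mathcal G$ has the following property. If its lifted point at $t$ is of Type 1, then for all $F'$ near $F$ the nearby g.c. point of $\Psi(F')$ at $t$ has $x$-component $x_{F'}(t)$.*

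**Proof:** Take a countable base of $C(T,\mathbb R^k)$ for the topology of locally uniform convergence. For a basic set $E$ put $\mathcal G_E=\{F\in\mathcal G\mid\xi_F\in E\}$. The sets $\mathcal G_E\setminus\operatorname{int}\overline{\mathcal G_E}$ are nowhere dense, so some $F\in\mathcal G$ lies in none of them.

For every basic $E\ni\xi_F$, the set $\mathcal G_E$ is then dense in a neighbourhood of $F$. If $E$ is small and $F'\in\mathcal G_E$ is near $F$, local uniqueness shows that the nearby g.c. point is $(x_{F'}(t),\xi_{F'}(t))$. The assertion extends to the whole neighbourhood by continuity. $\Box$

We fix this $F$ and its lift. Call $t\in(0,1)$ *ordinary* if it is not a crossing and the lifted point is of Type 1. For ordinary $t$ let $B$ be the active set, equalities included, and let

$$L=\varphi_0-\sum_{i\in B}u_i\varphi_i .$$

Let $H$ be the Hessian in $(x,\xi)$ of the Lagrangian of $\Psi(F)$, and let the columns of $Z$ form a basis of the tangent space. We define

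$$R=Z(Z^THZ)^{-1}Z^T,\qquad \omega=L_f/t,\qquad S=\omega R .$$

Here $L_f$ is the partial derivative with respect to the argument occupied by $f(x)$. The matrix $S$ has order $n+k$, and $S_{xx}$ denotes its leading block of order $n$.

**Claim 1**

*For $0<t<1$ the lift contains only points of Types 1 and 2, and $\omega$ extends to a continuous function without zeros. At every ordinary $t$,*

$$S_{xx}=(D_x^2\pi)^{-1}. \tag{3}$$

A *switch* is a value $t$ at which the lift passes from one branch of a point of Type 2 to the other. It is *idle* if it is not a crossing. Idle switches do occur in general. To get one, add an independent variable $\xi$ with objective $\xi^2$ and constraint $\xi\ge\frac12-t$.

**Claim 2**

1. *On an interval without idle switches, $\operatorname{sig}S(t)+N(t)$ has the same value at all ordinary $t$.*
2. *Let $T=[0,1]$, and let exactly $a$ inequalities be active at $x(1)$, with $m+a<n$. Then $S(t)$ has at most $n+k-m-a$ positive eigenvalues for $t$ near $1$.*

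**Claim 3**

1. *In the setting of Theorem 2 there are no idle switches.*
2. *In the setting of Theorem 1 there is a semialgebraic set $\mathcal Z\subset(0,1)\times\mathbb R$ of dimension at most one, independent of $\mathcal U$, $F$ and the lift, which contains $(t,V(t))$ for every idle switch $t$.*

The lower bounds follow from these claims. By (3) and (P1), $S$ has at least $n$ positive eigenvalues. For a minimizing lift $R$ is positive semidefinite, so (3) gives $\omega>0$. At ordinary $t$ we therefore have

$$\operatorname{sig}S\ge n-k\ \text{ for every lift},\qquad \operatorname{sig}S\ge n\ \text{ for a minimizing lift}. \tag{4}$$

In the setting of Theorem 1, the set $\overline{\mathcal Z}\setminus\mathcal Z$ is finite. Choose $\beta$ with $(1,\beta)\notin\overline{\mathcal Z}$, and apply Proposition 1.1 to the complement $O$ of $\overline{\mathcal Z}$. Then $[t_1,1)$ contains no idle switch. For ordinary values $t'$ slightly above $t_1$ and $t''$ near $1$ we have $N(t')=s$ and $N(t'')=0$. Hence

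$$\operatorname{sig}S(t')+s=\operatorname{sig}S(t'').$$

The right-hand side is at most $n+k$, and by Claim 2.2 it is at most $n+k-m$ if $T=[0,1]$. Together with (4) this gives

$$k\ge m+s,\qquad k\ge s,\qquad 2k\ge s,\qquad 2k\ge m+s$$

in the cases (a), (b), (c), (d), respectively. For the other bound in (d), use Proposition 1.2. Claim 2.2 gives $n\le n+k-m-a$ with $a=\min\{s,n-1-m\}$, that is, $k\geq\min\{m+s,n-1\}$.

For Theorem 2 use Proposition 1.3. There are no idle switches, and $N=0$ near $t=0$. Comparing ordinary values near $0$ and near $1/2$ gives $n+s/2\le n+k$.

## 3 Proof of the claims

We first record the effect of one more constraint. The formulas are classical (cf. [6], [13]).

**Lemma 2**

*Consider an equality constrained $C^3$ problem with a parameter $\vartheta$. Suppose that at $\bar\vartheta$ one point is a nondegenerate critical point both for a constraint set $B$ and for $B\cup\{i\}$. Let $R_0,R_1$ be the corresponding matrices $R$, and $V_0(\vartheta),V_1(\vartheta)$ the critical values. Let $\nu$ be the gradient of constraint $i$, let $c(\vartheta)$ be its value at the critical point for $B$, and let $u_i(\vartheta)$ be its multiplier for $B\cup\{i\}$. Then $\gamma=\nu^TR_0\nu\ne0$, and at $\bar\vartheta$*

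$$R_1=R_0-\gamma^{-1}R_0\nu\nu^TR_0,\qquad \operatorname{sig}R_1=\operatorname{sig}R_0-\operatorname{sign}\gamma, \tag{5}$$

$$D^2V_1-D^2V_0=\gamma^{-1}Dc^TDc,\qquad Du_i=-\gamma^{-1}Dc . \tag{6}$$

**Proof:** Let $T_1\subset T_0$ be the tangent spaces, and put $e=R_0\nu\in T_0$. Then $e^THz=\nu^Tz$ for all $z\in T_0$. So $e\neq0$ by the LICQ, $e$ is $H$-orthogonal to $T_1$, and $e^THe=\gamma$. If $\gamma$ were zero, $e$ would lie in the kernel of $H$ restricted to $T_1$, which is excluded. Computing $R_0$ in a basis adapted to $T_0=T_1\oplus\mathbb Re$ gives (5).

Now subtract $u$ times constraint $i$ from the objective, and let $U(\vartheta,u)$ be the critical value for $B$. The derivative $U_u$ is minus the value of constraint $i$, and at $(\bar\vartheta,0)$ the critical point has derivative $e$ with respect to $u$. Hence $U_{u\vartheta}=-Dc$ and $U_{uu}=-\gamma$ there. The multiplier $u_i(\vartheta)$ solves $U_u=0$, while $V_0=U(\cdot,0)$ and $V_1=U(\cdot,u_i(\cdot))$. Differentiation gives (6). $\Box$

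**Proof of Claim 1:**

Let $t$ be ordinary, put $\bar x=x(t)$, and replace $f$ by $f+b^T(x-\bar x)$. The critical point of $\pi$ then satisfies $D_bx=-t(D_x^2\pi)^{-1}$ at $b=0$.

The derivative of the Lagrangian of the embedded problem with respect to $b$ is $L_f\,(x-\bar x)^T$. At $x=\bar x$, its mixed derivative with respect to $(x,\xi,u)$ is $(L_fI_n,0,0)$. Let $\mathcal H$ be the Hessian of this Lagrangian in $(x,\xi,u)$. It is nonsingular, and the $(x,\xi)$-block of $\mathcal H^{-1}$ is $R$. So the g.c. point satisfies $D_bx=-L_fR_{xx}$. By Lemma 1 the two derivatives agree, which proves (3).

The lift extends to both sides of each $t\in(0,1)$, so it contains no turning point there. Near a point of Type 5 there would be ordinary values with $n+k$ active constraints. Then $R=0$, contrary to (3).

Only Types 1 and 2 remain. Thus the values that are not ordinary are isolated, and the LICQ holds throughout. The multipliers, and with them $\omega$, are continuous. Both $R$ and $(D_x^2\pi)^{-1}$ have finite one-sided limits everywhere, and the limits of the latter are positive definite. Equation (3) holds for these limits, so $\omega$ has no zero. $\Box$

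**Proof of Claim 2:**

Away from switches $S$ is continuous and has locally constant rank, so its signature is locally constant. At a switch, (5) and $\omega\ne0$ show that $S$ changes by a matrix $\pm ee^T\neq0$, and that its signature changes by $\pm1$ with the same sign.

Consider a crossing of $\eta_j$. The limit of $D_x^2\pi$ from the side $\eta_j<0$ exceeds the other limit by $2\rho^2Dg_j^TDg_j\ne0$. By (3), the block $S_{xx}$ changes by a nonzero negative semidefinite matrix when we pass to that side. The crossing is therefore a switch, and the signature falls by one where $N$ rises by one. This proves the first part.

For the second part let $\hat R$ be the matrix $R$ of the embedding (1). Elimination of $(v,w)$ gives $\hat R_{xx}=(D_x^2\pi)^{-1}$ for $t<1$ near $1$. Both curves end in points of Type 1, so (3) yields $S_{xx}(1)=\hat R_{xx}(1)$.

At $t=1$, near the curve, problem (1) splits into $P$ and an unconstrained problem in $(v,w)$. Hence $\hat R_{xx}(1)$ has rank $n-m-a>0$. In particular $\omega(1)\ne0$, and the inertia of $S(t)$ is constant near $1$, the endpoint included. The quadratic form $S(1)$ vanishes on $\ker S_{xx}(1)\times\{0\}$, a space of dimension $m+a$. So it has at most $n+k-m-a$ positive eigenvalues. $\Box$

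**Proof of Claim 3:**

Apply (6) with $\vartheta=t$ at a switch. Since $Dc\ne0$ at a point of Type 2, the second derivative of the objective value along the lift jumps. But $\pi(x(t),t)$ is $C^2$ away from the crossings. This proves the first part.

For the second part write $\pi(x,t)=\Pi(x,F(x),t)$. The function $\Pi(y,t)$ is semialgebraic, of class $C^1$ for $0<t<1$, and independent of the data. We regard $y$ as a free parameter and use subscripts $x$ and $F$ for the partial derivatives in its two groups of coordinates. Note that $\Pi_F\neq0$, since $\Pi_f=t$.

*Step 1: elimination of the additional variables.* Put $z=(\xi,u_B)$ and $K=D_z^2L$. This is the principal submatrix of $\mathcal H$ complementary to $x$. Jacobi's identity for complementary minors gives

$$\det K=\det\mathcal H\cdot\det R_{xx}.$$

By (3), $K$ is nonsingular at ordinary values and in both one-sided limits at a switch. There the equation $D_zL=0$ has a local solution $z_B(y,t)$. Put $W_B(y,t)=L(y,z_B(y,t),t)$, so that $D_yW_B=D_yL$.

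*Step 2: comparison with $\Pi$.* Fix an ordinary $t$, put $\bar x=x(t)$, and write $W=W_B$. Let $y$ be near $(\bar x,F(\bar x))$. Let $C$ be any matrix near $DF(\bar x)$ with

$$\Pi_x(y,t)+\Pi_F(y,t)\,C=0 .$$

Such matrices exist because $\Pi_F\ne0$. If $x$ is the first part of $y$, a small affine perturbation $F'$ of $F$ satisfies $(x,F'(x))=y$ and $DF'(x)=C$. Then $x$ is a critical point of the penalty function of $F'$, so $x=x_{F'}(t)$.

By Lemma 1, $x$ is also the first component of the nearby g.c. point of $\Psi(F')$. This means $W_x+W_FC=0$. We may add to any column of $C$ a small vector annihilated by $\Pi_F$. Hence $W_F$ is a multiple of $\Pi_F$, and then

$$D_yW=(W_f/t)\,D_y\Pi$$

for all $y$ near $(\bar x,F(\bar x))$. Differentiating, we obtain at the point of the path

$$D_y^2W=\omega\,D_y^2\Pi\quad\text{as quadratic forms on }\ker D_y\Pi . \tag{7}$$

*Step 3: idle switches.* Consider an idle switch between $B$ and $B\cup\{i\}$. There $\Pi$ is smooth and $\omega$ is continuous. Passing to the limit in (7) from both sides shows that $D_y^2W_B$ and $D_y^2W_{B\cup\{i\}}$ agree on $\ker D_y\Pi$.

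By Step 1, Lemma 2 applies to the problem in $\xi$ alone, with parameter $(y,t)$. Let $c(y,t)$ be the value of $\varphi_i$ at $z_B(y,t)$. By (6), $D_yc$ vanishes on $\ker D_y\Pi$. Moreover $Dc\ne0$, because $c$ has a simple zero along the relaxed branch of $\Psi(F)$. Hence

$$Dc=\alpha_1D\Pi+\alpha_2Dt\quad\text{for some }(\alpha_1,\alpha_2)\neq(0,0). \tag{8}$$

For each of the finitely many pairs $(B,i)$, consider the set of all $(y,z,t)$ with $0<t<1$ that satisfy $D_zL=0$, $\det K\ne0$, $\varphi_i=0$ and (8). This set does not depend on the data. It is semialgebraic, since $Dc$ is a rational expression in the multipliers and the derivatives of the functions of $\Psi$.

Decompose the set into finitely many smooth semialgebraic cells on which $(t,\Pi)$ is smooth. On each cell $c=0$, so by (8) the map $(t,\Pi)$ has rank at most one there. The image of each cell therefore has dimension at most one. We take for $\mathcal Z$ the union of these images. $\Box$

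## 4 Examples and sharpness.

### 4.1 The test problems.

**Lemma 3**

*Let $f$ be convex of degree at most two, let $h,g$ be affine, and let the sets $\{g_j=0\}$ be distinct hyperplanes. For all $b$ outside a nowhere dense set, the minimizers of the penalty function of $(f+b^Tx,h,g)$ satisfy (P1) and (P2) on $[0,1)$.*

**Proof:** Every piece is strongly convex, which gives (P1). For $t>0$, the point $x$ is the minimizer exactly when $b=b(x,t):=-\nabla_x\pi(x,t)/t$, where $\pi$ belongs to $(f,h,g)$.

In the coordinates $(x,1/\rho)$ the walls $\{\eta_j=0\}$ are parts of distinct hyperplanes. Their pairwise intersections have dimension at most $n-1$, and so do the images of these intersections under $b(x,t)$. We exclude these images, together with the critical values of $b(x,t)$ on the rest of each wall. By the semialgebraic Sard theorem the excluded set is nowhere dense.

For the remaining $b$, the critical curves of the pieces are transversal to the walls. Indeed, a tangent vector of such a curve that is also tangent to a wall would lie in the kernel of the derivative of $b(x,t)$ on that wall. $\Box$

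**Proof of Proposition 1:**

Take a strictly convex quadratic program with nonconstant $g_j$ and a nondegenerate solution, and drop the ball from (1). The unique minimizer of (1) depends continuously on $t\in[0,1]$ and on the coefficients. For $t<1$ this follows from strong convexity, and at $t=1$ from nondegeneracy. There are no crossings near $0$ or $1$.

Suppose this curve lies in the interior of the ball. A small shift of $g$ and a small $b$ from Lemma 3 then give data in $\mathcal R$ with a uniformly close curve. Since $\mathcal R$ is open, for parts 1 and 2 it suffices to find one such program with the stated properties.

*Part 1.* Write $x-x^0=(x',\varepsilon X)$ with $x'\in\mathbb R^{n-1}$, and set

$$f=\beta+\|x'\|^2+\tfrac12\varepsilon^3(X-4)^2,\qquad h_i=x_i',\qquad g_j=\varepsilon\delta_j(X-3).$$

The solution $x'=0$, $X=4$ is nondegenerate, and no inequality is active there. Along the path we have $x'=0$ and $v=v^0$. With $\tau=(1-t)/(\varepsilon t)$,

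$$\pi=t\beta+t\varepsilon^3\left[\tfrac12(X-4)^2+\tau X^2\right]+\tau^{-2}\|\delta\|^2\min\{X-3+\tau,0\}^2 .$$

The minimizer lies in $[0,4]$. Comparison with $X=4$ for $\tau\le3$, and with $X=0$ for $\tau\ge3$, gives

$$\|w(t)-w^0\|^2\le V(t)-t\beta\le48\varepsilon^3 .$$

Put $t_1=1/(1+\varepsilon)$, which corresponds to $\tau=1$. For small $\varepsilon$ the curve lies in the interior of the ball, and $(t,V(t))\in O$ on $[t_1,1]$. At $\tau=1$ the derivative of $\pi$ at $X=2$ is positive. So the minimizer has $X<2$, and all $\eta_j$ are negative.

*Part 2.* Let $a=\min\{s,n-1-m\}$. Take $f=\|x-x^0\|^2$, $h_i=x_i-x_i^0$ and

$$g_j=x_{m+j}-x_{m+j}^0-\varepsilon\quad(j\le a),\qquad g_j=x_n-x_n^0+j\quad(j>a).$$

The solution is nondegenerate, with $a$ active inequalities. The objective of (1) is the squared distance from the starting point, and its minimum is at most $a\varepsilon^2$. So the curve lies in the interior of the ball for small $\varepsilon$.

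*Part 3.* Choose a direction $d$ with $Dg_j\,d\ne0$ for all $j$. After reversing $d$ if necessary, at least half of these numbers are negative. At a point $\bar x$ far out in this direction, at least $s/2$ of the $\eta_j(\bar x,1/2)$ are negative. A suitable linear objective makes $\bar x$ the critical point of $\pi(\cdot,1/2)$. The inequality $N(1/2)\geq s/2$ persists for nearby objectives, and Lemma 3 completes the proof. $\Box$

### 4.2 Minimizing lifts.

By Definition 1, the embedding (1) has minimizing lifts on $[0,1]$ for all $F\in\mathcal R$. This gives the upper bounds in (a) and (d).

For (b) put

$$q=(1-t)^2\left[tf+(1-t)\|x-x^0\|^2\right]+t^2\|h\|^2,\qquad \bar\eta_j=tg_j+(1-t)\delta_j .$$

Then $(1-t)^2\pi=q+\sum_j\min\{\bar\eta_j,0\}^2$. Minimize $q+\|\xi\|^2$ subject to $\xi_j+\bar\eta_j\ge0$, $j=1,\dots,s$. By (P1) and (P2), $\xi_j=\max\{-\bar\eta_j,0\}$ is a minimizing lift on $[0,1)$.

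For a box, let $\eta_i^-$ and $\eta_i^+$ belong to the two bounds on $x_i$. Their sum is positive. Minimize $tf+(1-t)\|x-x^0\|^2+\|\xi\|^2$ subject to $-\eta_i^-\le\xi_i\le\eta_i^+$, with these constraints multiplied by $1-t$. Elimination of $\xi$ gives $\pi$, and Lemma 3 gives the regularity of the lift. This attains $k=s/2$ in Theorem 2.

### 4.3 One variable for two inequalities.

It remains to attain the bound in (c). The idea is to let a variable pass through four states: a free minimum, an active bound with positive multiplier, an active bound with negative multiplier, and a free maximum. The first and the last transition each account for one crossing.

Choose piecewise polynomial $C^3$ functions $\sigma$ and $\chi$ as follows.

- $\sigma(u)=u$ for $u\le1/4$, $0<\sigma(u)\le1$ for $u>0$, and $\sigma$ is constant for $u\ge1/2$.
- $\chi=0$ near $0$ and $\chi=1$ near $1$. The only zero of $\chi(\theta)-\theta$ in $(0,1)$ is $1/3$, and it is simple. A steep step through $(1/3,1/3)$ has these properties.

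For $(\alpha,\beta)\ne(0,0)$ put

$$r=\sqrt{\alpha^2+\beta^2},\qquad e(\alpha,\beta)=r\,\sigma\!\left(\frac{\min\{\alpha,\beta\}}r\right),\qquad \theta=\frac{\max\{\alpha,0\}+\max\{\beta,0\}}{|\alpha|+|\beta|},$$

$$\psi(\alpha,\beta,\zeta)=\chi(\theta)\,\bigl(\zeta-e(\alpha,\beta)\bigr)^2+(1-\chi(\theta))\left[r^2-\bigl(\zeta-e(-\alpha,-\beta)\bigr)^2\right].$$

The function $e$ fails to be $C^3$ only on the negative diagonal, near which $\chi(\theta)=0$. Likewise $1-\chi(\theta)=0$ near the positive diagonal, and $\chi(\theta)$ is locally constant near the axes. So $\psi$ is semialgebraic and $C^3$ for $r>0$.

Under the constraint $\zeta\ge0$ we select the following g.c. point in $\zeta$.

| Signs of $\alpha,\beta$ | $\zeta$ | Value of $\psi$ | State |
|---|---|---|---|
| both positive | $e(\alpha,\beta)$ | $0$ | free, $\psi_{\zeta\zeta}=2$ |
| opposite | $0$ | $\min\{\alpha,\beta\}^2$ | active |
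| both negative | $e(-\alpha,-\beta)$ | $\alpha^2+\beta^2$ | free, $\psi_{\zeta\zeta}=-2$ |

The selection extends continuously to the half-axes and satisfies $0\le\zeta\le r$. Its value is always $\min\{\alpha,0\}^2+\min\{\beta,0\}^2$. For opposite signs, the multiplier and the second derivative at $\zeta=0$ are

$$\psi_\zeta=2(|\alpha|+|\beta|)(\chi(\theta)-\theta),\qquad \psi_{\zeta\zeta}=4\chi(\theta)-2. \tag{9}$$

Now take the objective $q+\sum_l\psi(\bar\eta_{2l-1},\bar\eta_{2l},\zeta_l)$ with the constraints $\zeta_l\ge0$. If $s$ is odd, treat the last inequality as in Section 4.2. By (P2), no pair $(\bar\eta_{2l-1},\bar\eta_{2l})$ vanishes on the path for $t<1$. The selection therefore gives a continuous curve of g.c. points over $x_F(t)$, and the LICQ holds along it.

*The types.* Suppose first that no $\theta_l$ equals $1/3$. Eliminating the free additional variables leaves $(1-t)^2$ times a piece of $\pi$. Away from the crossings the point is thus of Type 1. At a crossing, the active and the relaxed problem reduce to the two adjacent pieces, and (P1) and (P2) give Type 2.

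Suppose next that exactly one $\theta_l$ passes through $1/3$, with nonzero speed and not at a crossing. By (9) its multiplier has a simple zero, and $\psi_{\zeta\zeta}=-2/3$. After elimination of the other free variables, the active problem has a positive definite Hessian $A$. The relaxed problem has a Hessian of the form

$$\begin{pmatrix}A&\ell\\ \ell^T&-2/3\end{pmatrix}.$$

This matrix is nonsingular because $-2/3-\ell^TA^{-1}\ell<0$. By (6) the constraint has a simple zero on the relaxed branch. So the point is of Type 2.

*Genericity.* We show that these are the only cases for an open and dense subset of $\mathcal R$. Near $t=0$ all $\eta_j$ are positive. As $t\to1$, the negative $\eta_j=w_j^0-w_j$ tend to zero, and the others tend to $+\infty$. Hence $\theta_l=1/3$ can occur only in a compact subinterval of $(0,1)$, locally uniformly in $F$. The condition is therefore open.

For density, perturb the data to $(f+b^Tx,h,g+d)$. Prolong each of the finitely many arcs between crossings slightly, as a critical curve of its piece. On such an arc, $\eta=(\eta_1,\dots,\eta_s)$ is a $C^2$ function of $(t,b,d)$. It is a submersion, because we may vary $d$ freely and adjust $b$ to keep $x$ fixed. By the parametrized Sard theorem, for almost all small $(b,d)$ the arcs are transversal to the hyperplanes

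$$\eta_j=0,\qquad \eta_{2l-1}+2\eta_{2l}=0,\qquad 2\eta_{2l-1}+\eta_{2l}=0$$

and miss their pairwise intersections. The set $\{\theta_l=1/3\}$ lies in the last two hyperplanes, so density follows.

*Smoothness at $r=0$.* Definition 2 asks for globally defined functions. Let $\kappa$ be a piecewise polynomial $C^3$ function that equals $1$ on $[3/2,4]$ and vanishes outside $[1,5]$. Replace each $\psi$ and its constraint by

$$\kappa(r^2\xi)\,\psi\bigl(\alpha,\beta,r(r^2\xi-2)\bigr)\qquad\text{and}\qquad r^2\xi-2\ge0 .$$

Extended by zero, the first function vanishes near every point with $r=0$. It is therefore semialgebraic and $C^3$ everywhere. On the lift we have $2\le r^2\xi\le3$. Near the lift we have thus only changed coordinates and multiplied the constraints by positive functions, which preserves the types.

This embedding has $\lceil s/2\rceil$ additional variables. The proofs of Theorems 1 and 2 are complete.

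### 4.4 Concluding remarks.

The bounds are a cost of regularity. Every closed semialgebraic set is the zero set of a semialgebraic $C^3$ function ([5]). Apply this to the graph $\xi=(1-t)^2\Pi(y,t)$ and minimize $\xi$. The resulting embedding has one additional variable and, for $t<1$, exactly the local minimizers of $\pi$. For $s\ge2$ and $n>m$, Theorem 1(b) shows that no such embedding can be generically regular along the path.

Two points remain open. We do not know the exact value in (d) for $m<n\le m+s$. Also, for the embedding of Section 4.3 we have proved regularity along the lift only, and we make no assertion about its other g.c. points.
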